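\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tP}{\tilde{\mathcal{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ha}{\hat{\alpha}}
\newcommand{\hx}{\hat{x}}

\title{A Short Proof for Distributionally Robust Data Join}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner holds one sample with labels and another with extra features, and wants a predictor that does well on every distribution close to both in Wasserstein distance. Awasthi, Jung and Morgenstern showed that two convex programs find such a predictor up to an explicit additive error. How much machinery does this guarantee need?

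We prove it from the triangle inequality and the duality theorem for finite linear programs. The proof uses no strong duality over measures, no convex conjugates and no infimal convolutions. It gives the same error bound for the same programs, and it holds for all norms.
\end{abstract}

\section{Introduction}
Training data often arrives in pieces. One survey may record an outcome, while a second survey, taken in a slightly different population, records features that would help to predict it. How well can we predict from the two together, when neither follows the test distribution?

\citet{ajm} formalize this question as the \emph{distributionally robust data join} problem. The two empirical distributions serve as anchors, and the learner minimizes the worst expected logistic loss over the distributions that lie near both. Their main result (Theorem 3.5 of their paper) is that two convex programs solve this problem up to an additive error of $2\ha\Delta$. Here $\Delta$ is the largest distance between the shared features of a point of one sample and a point of the other, and $\ha$ is the smaller of two multipliers returned by the solver.

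Their proof first computes an exact dual, using Fenchel--Rockafellar duality over measures. Each dual constraint contains a supremum that is not concave, and they estimate it through convex conjugates and a study of infimal convolutions. We show that the exact dual can be skipped. The convex programs can be compared with the worst-case loss directly, because their constraints become linear once the predictor is fixed.

The paper has three parts:
\begin{enumerate}
\item Upper Bound (Section~\ref{subsec:upper}): the triangle inequality shows that the worst-case loss exceeds the objective of the programs by at most $2\ha\Delta$.
\item Lower Bound (Section~\ref{subsec:lower}): the dual of one finite linear program describes explicit distributions, which show that no predictor has worst-case loss below the optimal value of the programs.
\item Approximation Guarantee (Theorem~\ref{thm:main} in Section~\ref{subsec:main}): the two bounds give the theorem, without the original restriction to $p$-norms with $1<p<\infty$. The same argument yields a sharper error term and covers other Lipschitz losses (Corollary~\ref{cor:more}).
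\end{enumerate}
The original statement contains a few slips of convention that any proof must repair. We list them in Section~\ref{subsec:program}.

\subsection{Related Work}
\textbf{Distributionally Robust Data Join:}
The problem, the convex programs and the theorem are due to \citet{ajm}. So is the plan of bounding the value of the programs from both sides, with the error measured at the anchor that has the larger multiplier. Theirs is the only earlier proof of the theorem that we know. Our contribution is the way the two bounds are proved, and Appendix~\ref{app:comparison} compares the arguments step by step.

\textbf{One Wasserstein Ball:}
\citet{sek15} solve robust logistic regression over a single ball exactly. The link between robustness and Lipschitz constants, and the device of approaching the worst case by sending a vanishing mass to infinity, appear in \citet{ek18}. Closest to our lower bound is the work of \citet{ske19}. They build nearly worst-case distributions for classification from a linear program that divides the transport budget between label flips and such an escaping mass. Lemma~\ref{lem:lower} adapts this idea to two anchors. For one ball it is also known that explicit distributions and a Lipschitz upper bound can stand in for strong duality; see \citet[Section 6]{ksw} and \citet{clt}. \citet{zyg} give a short proof of strong duality itself.

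\textbf{Several Wasserstein Balls:}
\citet{fpx} prove strong duality when separate balls constrain separate marginals. \citet{wcw} and \citet{remk} derive reformulations for intersections of balls. \citet{selvi} treat logistic regression over two balls, passing through a semi-infinite dual to a different convex approximation. \citet{sspk} dualize general intersections by dominating the loss with a sum of functions, one for each set. The integration step in Lemma~\ref{lem:upper} is weak duality of this kind. These works reach far beyond data join, and our proof needs none of their strong duality theorems.

\section{Preliminaries}
\subsection{Notations}
Shared features lie in $\cX=\R^{m_1}$, auxiliary features in $\cA=\R^{m_2}$, and labels in $\cY=\{\pm1\}$. Each of $\cX$ and $\cA$ carries an arbitrary norm. We write $\|\cdot\|$ for both norms and $\|\cdot\|_*$ for their duals. The two samples are $S_A=\{(x^A_i,a^A_i)\}_{i=1}^{n_A}$ and $S_P=\{(x^P_j,y^P_j)\}_{j=1}^{n_P}$, with empirical distributions $\tP_{S_A}$ and $\tP_{S_P}$. Set
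\[
\Delta=\max_{i,j}\|x^A_i-x^P_j\|.
\]
For $\kappa_A,\kappa_P\ge0$, the transport costs are
\[
d_A((x,a),(x',a'))=\|x-x'\|+\kappa_A\|a-a'\|,\qquad
d_P((x,y),(x',y'))=\|x-x'\|+\kappa_P\mathbf{1}[y\ne y'].
\]
For $z=(x,a,y)$ we abbreviate $d^i_A(z)=d_A((x^A_i,a^A_i),(x,a))$ and $d^j_P(z)=d_P((x^P_j,y^P_j),(x,y))$. The Wasserstein distance $D_d(\cQ,\cP)$ is the infimum of $\E[d(w,w')]$ over all couplings of $w\sim\cQ$ and $w'\sim\cP$.

We use two standard facts. The first follows by integrating $g(w)\le g(w')+L\,d(w,w')$ against a coupling and taking the infimum.

\begin{fact}\label{fact:lip}
If $g$ is $L$-Lipschitz for $d$, $\cP$ has finite support and $D_d(\cQ,\cP)\le r$, then $\E_{\cQ}[g]\le\E_{\cP}[g]+Lr$.
\end{fact}

The second is linear programming duality \citep[Chapter 4]{bt}.

\begin{fact}\label{fact:lp}
If a linear minimization problem with finitely many variables and constraints is feasible, then its optimal value equals the supremum of the dual objective over the dual feasible set, where $\sup\emptyset=-\infty$.
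\end{fact}

\subsection{Distributionally Robust Data Join}
Given radii $r_A,r_P\ge0$, let $W$ be the set of distributions $\cQ$ on $\cX\times\cA\times\cY$ whose marginals satisfy
\[
D_{d_A}(\cQ_{\cX,\cA},\tP_{S_A})\le r_A
\qquad\text{and}\qquad
D_{d_P}(\cQ_{\cX,\cY},\tP_{S_P})\le r_P .
\]
We assume that $W$ is nonempty, so that the problem is well posed. A predictor is a vector $\theta=(\theta_1,\theta_2)$ in a convex set $\Theta\subseteq\R^{m_1}\times\R^{m_2}$. Its \emph{margin} at $z=(x,a,y)$ is $\mu(\theta,z)=y\langle\theta,(x,a)\rangle$, and its logistic loss is
\[
\ell(\theta,z)=f(\mu(\theta,z)),\qquad f(t)=\log(1+e^{-t}).
\]
The function $f$ is convex and $1$-Lipschitz, and it satisfies $f(t)\ge-t$ and $f(-t)=f(t)+t$. The data join problem asks for a $\theta\in\Theta$ that minimizes
\[
R(\theta)=\sup_{\cQ\in W}\E_{z\sim\cQ}[\ell(\theta,z)].
\]

\section{Tractable Reformulation}\label{sec:reformulation}
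Section~\ref{subsec:program} recalls the program of \citet{ajm} and rewrites its main constraint. Section~\ref{subsec:upper} bounds $R$ from above by the objective of the program plus an error term, and Section~\ref{subsec:lower} bounds $R$ from below by its optimal value. Section~\ref{subsec:main} combines the two.

\subsection{Formulation through the Penalized Loss}\label{subsec:program}
The variables are $\theta\in\Theta$, multipliers $\alpha_A,\alpha_P\ge0$, and vectors $\beta\in\R^{n_A}$ and $\beta'\in\R^{n_P}$. Write
\[
\ha=\min(\alpha_A,\alpha_P),\qquad
\hx_{i,j}=\begin{cases}x^P_j&\text{if }\alpha_A<\alpha_P,\\ x^A_i&\text{otherwise,}\end{cases}\qquad
t_{i,j}=y^P_j\langle\theta,(\hx_{i,j},a^A_i)\rangle .
\]
The program, which is problem (5) of \citet{ajm}, is
\begin{align}
\min\quad&\Omega=\alpha_Ar_A+\alpha_Pr_P+\frac1{n_A}\sum_i\beta_i+\frac1{n_P}\sum_j\beta'_j\tag{P}\label{eqn:P}\\
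\text{s.t.}\quad&f(t_{i,j})+\max(t_{i,j}-\alpha_P\kappa_P,0)-\ha\|x^A_i-x^P_j\|\le\beta_i+\beta'_j\qquad\forall i,j,\label{eqn:pair}\\
&\|\theta_1\|_*\le\alpha_A+\alpha_P,\qquad\|\theta_2\|_*\le\kappa_A\alpha_A.\label{eqn:norm}
\end{align}
Let $V$ be the infimum of $\Omega$ over the feasible set. Define the \emph{penalized loss}
\[
\Phi_{i,j}(z)=\ell(\theta,z)-\alpha_Ad^i_A(z)-\alpha_Pd^j_P(z).
\]
At $(\hx_{i,j},a^A_i,y^P_j)$ it equals $f(t_{i,j})-\ha\|x^A_i-x^P_j\|$. Flipping the label adds $t_{i,j}-\alpha_P\kappa_P$, because $f(-t)=f(t)+t$. So \eqref{eqn:pair} says exactly that
\begin{equation}\label{eqn:anchor}
\Phi_{i,j}(\hx_{i,j},a^A_i,y)\le\beta_i+\beta'_j\qquad\forall i,j\text{ and }y\in\cY.
\end{equation}

\paragraph{Conventions}
The source is inconsistent or silent on four points. In each case we follow the reading that its program relies on. Appendix~\ref{app:conventions} shows that the theorem fails under the other reading.
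\begin{enumerate}
\item The source defines $f(t)$ as $\log(1+e^{t})$. Its program and its identity $f(-t)=f(t)+t$ require $\log(1+e^{-t})$. The loss $\ell$ is the same in both papers.
\item It writes the label cost as $\kappa_P|y-y'|$, but its program charges $\kappa_P$ per flip. To use the former cost, replace $\kappa_P$ by $2\kappa_P$ throughout this paper.
\item It sets $\cX=\R^{m_1}$ and $\cA=\R^{m_2}$ but also calls these sets compact. Its derivation of \eqref{eqn:norm} uses the whole spaces.
\item It leaves the conditions $\alpha_A,\alpha_P\ge0$ implicit.
\end{enumerate}

\subsection{Upper Bound through the Triangle Inequality}\label{subsec:upper}
Constraint \eqref{eqn:anchor} controls the penalized loss at a single feature vector. The norm constraints extend this control to the whole space.

\begin{lemma}\label{lem:upper}
Every feasible point of \eqref{eqn:P} satisfies $R(\theta)\le\Omega+2\ha\Delta$.
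\end{lemma}
\begin{proof}
Fix $i$, $j$ and $z=(x,a,y)$. Write $\hx=\hx_{i,j}$, and let $\check x$ be the other one of $x^A_i$ and $x^P_j$, whose multiplier is $\ha$. Move from $\hat z=(\hx,a^A_i,y)$ to $z$. Since $f$ is $1$-Lipschitz, \eqref{eqn:norm} shows that the loss grows by at most
\[
(\alpha_A+\alpha_P)\|x-\hx\|+\kappa_A\alpha_A\|a-a^A_i\|.
\]
The penalty $\alpha_Ad^i_A+\alpha_Pd^j_P$ grows by exactly
\[
(\alpha_A+\alpha_P-\ha)\|x-\hx\|+\ha\big(\|x-\check x\|-\|\hx-\check x\|\big)+\kappa_A\alpha_A\|a-a^A_i\|.
\]
Subtracting and applying the triangle inequality gives
\begin{equation}\label{eqn:triangle}
\Phi_{i,j}(z)-\Phi_{i,j}(\hat z)\le\ha\big(\|x-\hx\|-\|x-\check x\|+\|\hx-\check x\|\big)\le2\ha\|\hx-\check x\|\le2\ha\Delta .
\end{equation}
By \eqref{eqn:anchor}, we have $\Phi_{i,j}(z)\le\beta_i+\beta'_j+2\ha\Delta$ for all $i$ and $j$. Equivalently,
\begin{equation}\label{eqn:split}
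\ell(\theta,z)\le\min_i\big(\beta_i+\alpha_Ad^i_A(z)\big)+\min_j\big(\beta'_j+\alpha_Pd^j_P(z)\big)+2\ha\Delta .
\end{equation}
The first minimum is a function of $(x,a)$ that is $\alpha_A$-Lipschitz for $d_A$, and its value at $(x^A_i,a^A_i)$ is at most $\beta_i$. By Fact~\ref{fact:lip}, its mean under any $\cQ\in W$ is at most $\frac1{n_A}\sum_i\beta_i+\alpha_Ar_A$. In the same way, the mean of the second minimum is at most $\frac1{n_P}\sum_j\beta'_j+\alpha_Pr_P$. These two bounds add up to $\Omega$.
\end{proof}

\subsection{Lower Bound through Linear Programming}\label{subsec:lower}
If we fix $\theta$ and impose \eqref{eqn:anchor} at both anchors, we obtain a linear program. A feasible point of its dual consists of a distribution on the anchors and some unspent transport budget. We spend that budget on moving a small mass a long way.

\begin{lemma}\label{lem:lower}
$V\le R(\theta)$ for every $\theta\in\Theta$.
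\end{lemma}
\begin{proof}
If $\kappa_A=0$ and $\theta_2\ne0$, then $R(\theta)=\infty$: in any $\cQ\in W$ we may replace $a$ by $-Ty\theta_2$ at no cost and let $T\to\infty$. So assume that $\kappa_A>0$ or $\theta_2=0$.

Let $Z_{i,j}=\{x^A_i,x^P_j\}\times\{a^A_i\}\times\cY$. With $\theta$ fixed, consider the linear program that minimizes $\Omega$ over $\alpha_A,\alpha_P\ge0$ and $\beta,\beta'$, subject to \eqref{eqn:norm} and
\begin{equation}\label{eqn:lp}
\ell(\theta,z)\le\beta_i+\beta'_j+\alpha_Ad^i_A(z)+\alpha_Pd^j_P(z)\qquad\forall i,j\text{ and }z\in Z_{i,j}.
\end{equation}
It is feasible, as we may take all variables large. Its value is at least $V$, since \eqref{eqn:lp} implies \eqref{eqn:anchor}.

Its dual has a variable $\pi(i,j,z)\ge0$ for each constraint in \eqref{eqn:lp}, and variables $s_1,s_2\ge0$ for the two constraints in \eqref{eqn:norm}. The dual constraints for $\beta$ and $\beta'$ say that $\pi$ is a probability distribution under which $i$ and $j$ are each uniform. Those for $\alpha_A$ and $\alpha_P$ say that
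\begin{equation}\label{eqn:budget}
\E_\pi[d^i_A(z)]+s_1+\kappa_As_2\le r_A,\qquad \E_\pi[d^j_P(z)]+s_1\le r_P .
\end{equation}
The dual objective is $\E_\pi[\ell(\theta,z)]+G$, where $G=s_1\|\theta_1\|_*+s_2\|\theta_2\|_*$. By Fact~\ref{fact:lp}, it suffices to bound this by $R(\theta)$ at every dual feasible point.

For $k=1,2$, choose $u_k$ with $\|u_k\|\le1$ and $\langle\theta_k,u_k\rangle=\|\theta_k\|_*$. Let $0<\epsilon<1$. Draw $(i,j,z)\sim\pi$, write $z=(x,a,y)$, and use an independent coin to set
\[
z'=\begin{cases}
z&\text{with probability }1-\epsilon,\\
(x-ys_1u_1/\epsilon,\ a-ys_2u_2/\epsilon,\ y)&\text{with probability }\epsilon.
\end{cases}
\]
Passing from $z$ to $z'$ adds at most $s_1+\kappa_As_2$ to the mean of $d^i_A$, and at most $s_1$ to the mean of $d^j_P$. By \eqref{eqn:budget}, we get $\E[d^i_A(z')]\le r_A$ and $\E[d^j_P(z')]\le r_P$. Since $i$ and $j$ are uniform, the law of $z'$ lies in $W$. The move lowers the margin by $G/\epsilon$, and $f(t)\ge-t$, so
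\[
R(\theta)\ge\E[\ell(\theta,z')]\ge(1-\epsilon)\,\E_\pi[\ell(\theta,z)]+G-\epsilon\,\E_\pi[\mu(\theta,z)].
\]
Letting $\epsilon\to0$ finishes the proof.
\end{proof}

\subsection{The Approximation Guarantee}\label{subsec:main}
We can now prove Theorem 3.5 of \citet{ajm}.

\begin{theorem}\label{thm:main}
Problem \eqref{eqn:P} reduces to two convex optimization problems. If an optimal solution of \eqref{eqn:P} has predictor $\theta^*$ and smaller multiplier $\ha$, then
\[
R(\theta^*)\le\inf_{\theta\in\Theta}R(\theta)+2\ha\max_{i,j}\|x^A_i-x^P_j\|.
\]
\end{theorem}
\begin{proof}
Split \eqref{eqn:P} into the cases $\alpha_A<\alpha_P$ and $\alpha_A\ge\alpha_P$. In each case the points $\hx_{i,j}$ are fixed. At a fixed point, $\Phi_{i,j}$ is a convex function of $\theta$ plus a linear function of the multipliers. So \eqref{eqn:anchor} is a convex constraint, as is \eqref{eqn:norm}, and the objective is linear. The better of these two convex problems solves \eqref{eqn:P}. By Lemmas~\ref{lem:upper} and~\ref{lem:lower},
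\[
R(\theta^*)\le V+2\ha\Delta\le\inf_{\theta\in\Theta}R(\theta)+2\ha\Delta.\qedhere
\]
\end{proof}

The argument does not depend on the optimum being attained: a feasible point with $\Omega\le V+\eta$ satisfies the same bound with $\eta$ added. One may also relax $\alpha_A<\alpha_P$ to $\alpha_A\le\alpha_P$ in the first convex problem. This can only lower $V$, and at a tie the proof of Lemma~\ref{lem:upper} works for either anchor.

Small changes to the two lemmas, given in Appendix~\ref{app:more}, yield a little more.

\begin{corollary}\label{cor:more}
Theorem~\ref{thm:main} extends in two ways.
\begin{enumerate}
\item The error $2\ha\Delta$ can be replaced by $2\ha\min(\Delta,\hat r)$, where $\hat r=r_P$ if $\alpha_A<\alpha_P$ and $\hat r=r_A$ otherwise.
\item With \eqref{eqn:anchor} in place of \eqref{eqn:pair}, $f$ can be any nonnegative convex function whose least Lipschitz constant is $1$, such as the hinge loss.
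\end{enumerate}
\end{corollary}

In particular, the error never exceeds $2(\alpha_Ar_A+\alpha_Pr_P)$, which is the order that \citet{ajm} suggest informally.

\begin{thebibliography}{99}

\bibitem[Awasthi et~al.(2022)]{ajm}
P.~Awasthi, C.~Jung, and J.~Morgenstern.
Distributionally robust data join.
arXiv:2202.05797, 2022. Also in \emph{Foundations of Responsible Computing}, 2023. Numbering follows the arXiv text.

\bibitem[Bertsimas and Tsitsiklis(1997)]{bt}
D.~Bertsimas and J.~N. Tsitsiklis.
\emph{Introduction to Linear Optimization}. Athena Scientific, 1997.

\bibitem[Chu et~al.(2024)]{clt}
H.~T.~M. Chu, M.~Lin, and K.-C. Toh.
Wasserstein distributionally robust optimization and its tractable regularization formulations.
arXiv:2402.03942, 2024.

\bibitem[Fan et~al.(2023)]{fpx}
Y.~Fan, H.~Park, and G.~Xu.
Quantifying distributional model risk in marginal problems via optimal transport.
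arXiv:2307.00779, 2023.

\bibitem[Kuhn et~al.(2024)]{ksw}
D.~Kuhn, S.~Shafiee, and W.~Wiesemann.
Distributionally robust optimization.
arXiv:2411.02549, 2024.

\bibitem[Mohajerin~Esfahani and Kuhn(2018)]{ek18}
P.~Mohajerin~Esfahani and D.~Kuhn.
Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations.
\emph{Mathematical Programming}, 171:115--166, 2018.

\bibitem[Rychener et~al.(2024)]{remk}
Y.~Rychener, A.~Esteban-P\'erez, J.~M. Morales, and D.~Kuhn.
Wasserstein distributionally robust optimization with heterogeneous data sources.
arXiv:2407.13582, 2024.

\bibitem[Selvi et~al.(2024)]{selvi}
A.~Selvi, E.~Krea\v{c}i\'c, M.~Ghassemi, V.~K. Potluru, T.~Balch, and M.~Veloso.
Distributionally and adversarially robust logistic regression via intersecting Wasserstein balls.
arXiv:2407.13625, 2024.

\bibitem[{\c{S}}en et~al.(2026)]{sspk}
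B.~\c{S}en, A.~Selvi, J.~Pauphilet, and D.~Kuhn.
Efficient data fusion in distributionally robust optimization.
arXiv:2611.34495, 2026.

\bibitem[Shafieezadeh-Abadeh et~al.(2015)]{sek15}
S.~Shafieezadeh-Abadeh, P.~Mohajerin~Esfahani, and D.~Kuhn.
Distributionally robust logistic regression.
In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Shafieezadeh-Abadeh et~al.(2019)]{ske19}
S.~Shafieezadeh-Abadeh, D.~Kuhn, and P.~Mohajerin~Esfahani.
Regularization via mass transportation.
\emph{Journal of Machine Learning Research}, 20(103):1--68, 2019.

\bibitem[Wang et~al.(2024)]{wcw}
T.~Wang, N.~Chen, and C.~Wang.
Contextual optimization under covariate shift: A robust approach by intersecting Wasserstein balls.
arXiv:2406.02426, 2024.

\bibitem[Zhang et~al.(2022)]{zyg}
L.~Zhang, J.~Yang, and R.~Gao.
A short and general duality proof for Wasserstein distributionally robust optimization.
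arXiv:2205.00362, 2022.

\end{thebibliography}

\appendix

\section{Limitations}
We treat the main theorem of \citet{ajm}, and not the nearest-neighbor simplification or the fairness variant in their appendices. A footnote of theirs says that the results carry over to arbitrary convex losses. Corollary~\ref{cor:more} confirms this for nonnegative Lipschitz functions of the margin, and we make no claim about other losses.

\section{Contributions Beyond Awasthi et al.\ (2022)}\label{app:comparison}

\paragraph{Couplings}
The original proof begins by showing that $R(\theta)$ equals the value of a problem over couplings of three distributions (their Theorem 3.1), which requires gluing two transport plans. In \eqref{eqn:split}, each term depends on one marginal only, so there is nothing to glue.

\paragraph{Strong Duality}
The original lower bound rests on an exact semi-infinite dual (their Theorem 3.3). It is derived from the Fenchel--Rockafellar and Riesz theorems on compact domains, with the unbounded case left to a reference. A separate argument shows that the dual forces \eqref{eqn:norm}. Quoting a later duality theorem here would still leave an infinite-dimensional result inside the proof. Lemma~\ref{lem:lower} replaces both steps with a linear program that has at most $4n_An_P+2$ constraints besides the sign conditions. It works directly on the unbounded spaces and needs no strict feasibility.

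\paragraph{Infimal Convolution}
The original upper bound (their Theorem 3.4, Lemma 3.1 and Corollary 3.1) writes the loss as a biconjugate and exchanges an infimum with a supremum. It then evaluates an infimal convolution at two points, interpolates between them, and compares the result with the value at the anchor. One of the evaluations uses the strict convexity of the norm ball, which excludes $p=1$ and $p=\infty$. Inequality \eqref{eqn:triangle} replaces this whole chain.

\section{Missing Details from Section~\ref{sec:reformulation}}
The proof of Theorem~\ref{thm:main} does not use this appendix.

\subsection{Missing Details from Section~\ref{subsec:program}}\label{app:conventions}
We check that each of the four conventions is needed. Take $m_1=1$, $m_2=0$, $n_A=n_P=1$, $x^A_1=x^P_1=1$, $y^P_1=1$ and $\Theta=[0,2]$. Then $\Delta=0$, so the theorem asserts that $\theta^*$ minimizes $R$ exactly.

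Let $r_A=r_P=r$ with $0<r\le\kappa_P$. For fixed $\theta$, it is optimal in \eqref{eqn:P} to take $\alpha_A=0$ and $\alpha_P=\theta/\min(1,\kappa_P)$, which gives the value
\[
f(\theta)+\frac{r\theta}{\min(1,\kappa_P)}.
\]
Under our conventions this equals $R(\theta)$, by Lemmas~\ref{lem:upper} and~\ref{lem:lower} applied with $\Theta=\{\theta\}$.
\begin{enumerate}
\item Let $r=1/8$ and $\kappa_P=1$. The only minimizer of $R$ is $\log7$. With $\log(1+e^t)$ in place of $f(t)$ in \eqref{eqn:pair}, the program returns $0$.
\item Let $r=1/8$ and $\kappa_P=1/2$. The program returns $\log3$. If a flip costs $\kappa_P|y-y'|=1$, the only minimizer of $R$ is again $\log7$.
\item Let $r=1$ and $\kappa_P=8$. The program returns $0$. If $\cX$ is the compact set $[1,2]$, then $\ell(\theta,z)\le f(\theta)+2\theta\,\mathbf{1}[y=-1]$, and every $\cQ\in W$ has $\Pr[y=-1]\le1/8$. Hence $R(\theta)\le f(\theta)+\theta/4<\log2=R(0)$ for small $\theta>0$.
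\item Take instead $r_P>r_A+\kappa_P$, and allow negative multipliers. The choice $\theta=0$, $\alpha_A=T$, $\alpha_P=-T$ has value $\log2+T(r_A+\kappa_P-r_P)$ for $T>0$, so the program is unbounded below.
\end{enumerate}

\subsection{Missing Details from Section~\ref{subsec:main}}\label{app:more}
\begin{proof}[Proof of Corollary~\ref{cor:more}]
For the first part, use $\|\hx-\check x\|-\|x-\check x\|\le\|x-\hx\|$ in \eqref{eqn:triangle} to get
\[
\Phi_{i,j}(z)-\Phi_{i,j}(\hat z)\le2\ha\|x-\hx\|.
\]
If $\alpha_A<\alpha_P$, then $\|x-\hx\|\le d^j_P(z)$. So \eqref{eqn:split} holds with $\alpha_P+2\ha$ in place of $\alpha_P$ and without the term $2\ha\Delta$. Fact~\ref{fact:lip} then gives $R(\theta)\le\Omega+2\ha r_P$. If $\alpha_A\ge\alpha_P$, then $\|x-\hx\|\le d^i_A(z)$, and we get $R(\theta)\le\Omega+2\ha r_A$ in the same way. Combining this with Lemmas~\ref{lem:upper} and~\ref{lem:lower} proves the claim.

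For the second part, Lemma~\ref{lem:upper} uses only that $f$ is $1$-Lipschitz, and the two programs are convex whenever $f$ is. In Lemma~\ref{lem:lower}, replace $f(t)\ge-t$ by a supporting line $f(t)\ge bt+c$ with $b\ne0$, and reverse the direction of the moves if $b>0$. The same argument gives $R(\theta)=\infty$ in the degenerate case, and $R(\theta)\ge\E_\pi[\ell(\theta,z)]+|b|G$ otherwise. Since $f$ is convex with least Lipschitz constant $1$, we can take $|b|$ arbitrarily close to $1$.
\end{proof}

\end{document}
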